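# Groups and learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize three models of inductive inference by classical classes of groups. Up to effective embeddings, the FIN-learnable classes are the classes of finite groups, the EX-learnable classes are the classes of hyperbolic groups, and the strong-monotonically BC-learnable classes are the classes of finitely presented simple groups. For the last result we turn the branches of an arbitrary recursive binary tree into simple groups, in such a way that exactly the isolated branches yield finitely presented groups. As a consequence, the finitely presented simple groups are a natural class that separates BC from EX. No finite team EX-learns them, and an oracle suffices for this task if and only if it is high. The finitely presented residually finite groups separate BC from EX as well.

## 1. Introduction

In inductive inference [8,13], a computable learner reads longer and longer prefixes of a recursive function $f$ and answers with programs. A behaviorally correct learner (BC) has to be right almost always. An explanatory learner (EX) must in addition settle on a single program, and a finite learner (FIN) is allowed just one guess. By a theorem of Podnieks [25], BC-learning amounts to predicting almost all values of $f$ from the preceding ones by a partial recursive rule. So the difference between BC and EX is the difference between predicting a phenomenon and arriving at an explanation of it.

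The two models are known to differ [5,8], even under robustness requirements that are meant to exclude self-referential coding [15]. The witnesses, however, are classes that were built for the purpose. One would like to know whether the difference occurs for objects that are studied for their own sake, and how much of the power of BC such objects require.

Our starting point is the work of Merkle and Stephan [22], who describe learnable classes by isolated branches of trees. In particular, they show that strong-monotonic BC corresponds to isolation on one recursive tree. Now the word problems of all finitely generated groups are branches of one recursive tree, and the finitely presented simple groups are isolated on it. This tree represents the space of marked groups, whose isolated points and effective properties are studied by Cornulier et al. [10] and by Rauzy [26].

We show that this single example contains all others. A class is in strong-monotonic BC if and only if it embeds effectively into the class of finitely presented simple groups. By much easier arguments, finite groups play the same role for FIN and hyperbolic groups for EX, whereas no class of finitely presented groups does so for unrestricted BC. It follows that the word problems of finitely presented simple groups can be predicted but cannot be identified in the limit, whether by programs or by presentations. Identification fails even for teams, unless they have a high oracle. By a separate construction, the finitely presented residually finite groups are also in BC but not in EX. The decision procedures of Kuznetsov [19] and McKinsey [21] apply to exactly these two kinds of groups. In both cases, then, the finite presentation that the procedure needs cannot be inferred from the group itself.

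The main work lies in realizing trees by simple groups. A counterpart in logic is Hanf's realization of axiomatizable theories by finitely axiomatizable ones [14]. The closest result on groups is the recent proof of the Boone–Higman conjecture [23]. We follow its route through a two-transitive affine action to a twisted Brin–Thompson group [6,30]. That proof starts from a *program* for a word problem, which is exactly what a learner lacks. Our groups have to be computed from the *values* of a branch, and we obtain them from a different construction of simple modules that uses no self-reference. Residually finite groups with hard word problems were first constructed by Kharlampovich et al. [16]. Learning in algebra has been studied by Stephan and Ventsov [29] for substructures of a fixed structure that are presented by positive data.

## 2. Notation and preliminary facts

Functions to be learned are total and $\{0,1\}$-valued, and all trees are binary. We write $\lambda$ for the empty string, $\preceq$ for the prefix relation, and $f{\upharpoonright}n$ for the prefix of $f$ of length $n$. A branch is always infinite. It is ISOLATED if one of its prefixes is extended by no other branch. The notation $\varphi_e$ and $W_e$ is as in Soare [28].

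A learner $N$ is STRONG-MONOTONIC on $f$ if $\varphi_{N(\rho)}$ extends $\varphi_{N(\sigma)}$ whenever $\sigma\preceq\rho\preceq f$. We write SBC for strong-monotonic BC.

**Theorem 2.1** (Merkle and Stephan [22, Theorem 7.4]). *A class $\mathcal S$ is in SBC if and only if some recursive tree has all members of $\mathcal S$ among its isolated branches.*

A MARKED GROUP is a group together with a tuple of $k\ge1$ generators. List the words in the generators and their inverses in length-lexicographic order. The WORD FUNCTION of the marked group is $1^k0b_0b_1\dots$, where $b_i=1$ if and only if the $i$th word is trivial. We identify a class of finitely generated groups with the class of word functions of all their markings. Simple groups are nontrivial.

**Definition 2.2.** A class $\mathcal S$ EMBEDS into a class $\mathcal S'$ if there are oracle Turing machines $\Theta$ and $\Xi$ such that $\Theta(f)\in\mathcal S'$ and $\Xi(\Theta(f))=f$ for all $f\in\mathcal S$.

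This is a strong form of the reductions of Freivalds et al. [12].

**Lemma 2.3.** *Let $\mathcal S$ embed into $\mathcal S'$. If $\mathcal S'$ is in FIN, EX, BC or SBC, then so is $\mathcal S$. The same holds for learning with an oracle and for learning by teams.*

**Proof.** On input $\sigma$, run the given learner on the prefix of $\Theta(f)$ that is computed from $\sigma$ in $|\sigma|$ steps. Replace its guess $e$ by a canonical index for $\Xi(\varphi_e)$, where a query to an undefined value diverges. This preserves correctness of guesses, equality of guesses, and inclusions between the guessed partial functions. $\square$

## 3. Characterizations by classes of groups

The following theorem is our main tool. Its proof occupies Sections 5 and 6.

**Theorem 3.1.** *For every recursive tree $T$ there are a number $k$, a recursive sequence $w_0,w_1,\dots$ of words in $k$ generators, and an oracle Turing machine that computes from each branch $f$ of $T$ the word function of a marked group $G_f$ with $k$ generators, such that*

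- (a) *$G_f$ is simple,*
- (b) *$w_n=1$ in $G_f$ if and only if $f(n)=1$,*
- (c) *$G_f$ is finitely presented if and only if $f$ is isolated on $T$.*

**Theorem 3.2.** *Let $\mathcal S$ be a class of functions.*

- (a) *$\mathcal S$ is in FIN if and only if it embeds into the class of finite groups.*
- (b) *$\mathcal S$ is in EX if and only if it embeds into the class of hyperbolic groups.*
- (c) *$\mathcal S$ is in SBC if and only if it embeds into the class of finitely presented simple groups.*

**Proof.** ($\Leftarrow$): By Lemma 2.3 it suffices to learn the three classes of groups.

For a finite group, wait for an $n$ such that every word of length $n$ is seen to equal a shorter word. Then read off the multiplication table.

The finite presentations of hyperbolic groups can be enumerated together with solutions to their word problems [24]. So these groups can be learned by enumeration.

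The word functions and $1^\infty$ are the branches of a recursive tree, because any failure of the trivial words to form a normal subgroup of the free group shows up on a finite prefix. Given a finitely presented simple group, take a prefix of its word function that covers a set of defining relators and one nontrivial word. Every branch above this prefix describes a nontrivial quotient, and hence the same marked group. Now apply Theorem 2.1.

($\Rightarrow$): In case (a), map $f$ to the cyclic group of order $e+1$, where $e$ is the learner's guess. Case (c) is immediate from Theorems 2.1 and 3.1.

In case (b), we first pass to finite sets, as in [12]. Let $e_1,\dots,e_r$ be the successive guesses on $f$ and output
$$0^{e_1}1\,0^{n_1}1\,0^{e_2}1\,0^{n_2}1\cdots0^{e_r}1\,0^\infty .$$
Here, while $e_i$ is the current guess, the number $n_i$ grows by one whenever $\varphi_{e_i}$ is seen to agree with $f$ on the next argument. The output is the characteristic function of a finite set $X$. We recover $f(n)$ from $X$ as $\varphi_{e_i}(n)$, where $i$ is such that the block following $0^{e_i}1$ has more than $n$ zeros.

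Next let $r_n=\prod_{j=1}^{100}ab^{100n+j}$ and map $X$ to $\langle a,b\mid r_n,\ n\in X\rangle$. A piece contains at most one letter $a$, so the family of all $r_n$ satisfies $C'(1/6)$. By small cancellation theory [20, Chapter V], the group is hyperbolic, Dehn's algorithm solves its word problem with oracle $X$, and $r_n=1$ holds exactly for $n\in X$. $\square$

The list in Theorem 3.2 cannot be extended to BC.

**Theorem 3.3.** *There is a class in BC that does not embed into the class of finitely presented groups.*

**Proof.** We define a partial recursive predictor $\gamma$. The class $\mathcal S$ of all $f$ with $\gamma(f{\upharpoonright}n)=f(n)$ for almost all $n$ is then in BC [25]. On the extensions of $\sigma_0=0^e1$ we defeat the $e$th oracle machine $\Theta$.

At stage $i$, search for $b_i\in\{0,1\}$, a number $t$, and an argument at which $\Theta$ outputs $1$ with oracle $\sigma_ib_i0^t$ and outputs $0$ with oracle $\sigma_i(1-b_i)0^t$. Meanwhile, in order of increasing length, let $\gamma$ be $0$ on all extensions of $\sigma_0$ other than $\sigma_0,\dots,\sigma_i$. If the search succeeds, let $\gamma(\sigma_i)=b_i$ and $\sigma_{i+1}=\sigma_ib_i0^{t'}$, where $t'\ge t$ is so large that $\gamma(\sigma_{i+1})$ is still undefined.

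If stage $i$ does not end, then $\sigma_i00^\infty$ and $\sigma_i10^\infty$ are both in $\mathcal S$, and $\Theta$ does not map them to distinct word functions. Otherwise $\mathcal S$ contains $f=\lim_i\sigma_i$ and all $f_i=\sigma_i(1-b_i)0^\infty$. Suppose that $\Theta$ maps these functions to finitely presented groups. For large $i$, the string $\sigma_i$ determines the number of generators and a set of defining relators of $\Theta(f)$. So $\Theta(f_i)$ is a quotient of $\Theta(f)$. But by the choice of $b_i$, some word is trivial in $\Theta(f)$ and nontrivial in $\Theta(f_i)$, a contradiction. $\square$

## 4. Application to teams and oracles

A finite team learns a class if each function in the class is learned by some member of the team. An oracle $Y$ is HIGH if $\emptyset''\le_T Y'$.

**Theorem 4.1.** *The class of finitely presented simple groups is in BC but not in EX. Moreover, the following conditions are equivalent for every oracle $Y$.*

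- (a) *$Y$ is high.*
- (b) *The class is EX-learnable with oracle $Y$.*
- (c) *The class is EX-learnable by a finite team with oracle $Y$.*

**Proof.** Membership in BC follows from Theorem 3.2. A high oracle allows one to EX-learn all recursive functions [2], so it remains to show that (c) implies (a). We adapt an argument of Kummer and Stephan [18], which also underlies [22, Theorem 8.1].

Define partial recursive $\{0,1\}$-valued functions $\psi_j$ as follows. We keep one argument $p$ open, initially $p=0$. At stage $s$, look for the least $e<|W_{j,s}|$ not treated before such that $\varphi_e(p)$ converges within $s$ steps. If there is one, make $\psi_j(p)$ different from $\varphi_e(p)$ and replace $p$ by $s+1$. Then let $\psi_j(x)=0$ for all $x\le s$ other than $p$ where $\psi_j$ is still undefined. Each $\psi_j$ is undefined at no more than one argument. If $W_j$ is finite, then $p$ comes to rest, and hence no $e<|W_j|$ is an index of a total extension of $\psi_j$.

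There is a recursive tree whose branches above $0^i1$ are the interleavings of total $\{0,1\}$-valued extensions of $\psi_0,\dots,\psi_i$. For each $i$ there are only finitely many such branches, so all of them are isolated. By (c), Theorem 3.1 and Lemma 2.3, a team with oracle $Y$ learns all these branches.

By the relativized Low Basis Theorem [28], we can choose branches $F_i\succeq0^i1$ whose join $F$ satisfies $(Y\oplus F)'\equiv_TY'$. Then the relation "member $m$ of the team converges on $F_i$ to $e$" is r.e. in $Y'$. Let $r$ be the largest number such that exactly $r$ members converge on $F_i$ for infinitely many $i$. Fix $i_0$ such that at most $r$ members converge for each $i\ge i_0$.

Given $j$, use $Y'$ to find some $i\ge\max(j,i_0)$ and $r$ members that converge on $F_i$, together with their limits. One of these limits is a program for $F_i$. So we can compute $r$ indices, one of which belongs to a total extension of $\psi_j$. The set $W_j$ is finite if and only if $|W_j|$ does not exceed the largest of these indices, and $Y'$ can decide the latter. Since $\{j:W_j\text{ is finite}\}$ is $\Sigma_2$-complete, $Y$ is high. $\square$

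**Remark 4.2.** No learner converges on every finitely presented simple group to a finite presentation, even if the presentation need only be correct up to isomorphism. Indeed, Kuznetsov's algorithm solves the word problem for such a presentation. Running through all tuples of words, we then obtain an enumeration of total functions that includes the given word function. Learning by enumeration, restarted at each change of the presentation, would be an EX-learner.

The additional information considered in [22, Section 8], namely an index of a tree on which the function is isolated, does not help either. One fixed tree isolates the whole class.

## 5. Trees and modules

In this section we encode a branch into a module that is close to being simple. All vector spaces, algebras and tensor products without subscript are over $\mathbb F_2$.

A MACHINE has a finite alphabet $\Sigma$ and finitely many states, each of which is a LEFT, RIGHT or HALTING state. A CONFIGURATION is a word $upv$, where $p$ is a state and $u,v\in\Sigma^*$ are the two stacks. For every letter $a$ there is exactly one rule $ap\to w$ for each left state $p$, and exactly one rule $pa\to w$ for each right state $p$. Here $w$ is a configuration or the zero element $\mathbf 0$. Rules that we do not specify have right side $\mathbf 0$.

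A run DIES if it reaches $\mathbf 0$. A configuration is TERMINAL if no rule applies, that is, if its state is halting or the stack to be read is empty.

The configurations form a basis of a finitely generated free bimodule over the free algebra $A=\mathbb F_2\langle\Sigma\rangle$, where letters act by concatenation. We obtain the BIMODULE OF THE MACHINE by imposing the rules as relations.

Since a bimodule contains all configurations, we have to control runs that start anywhere. The method goes back to Davis [11].

**Lemma 5.1.** *From an index of a partial recursive function $F$ from numbers to words, one can compute a machine and configurations $C(x,\ell)$ for $x<\ell$ with the following properties. Write $C(x)=C(x,x+1)$.*

- (a) *No rule with nonzero right side shortens a configuration.*
- (b) *If $F(x)$ is defined, then the run from any $C(x,\ell)$ halts with $F(x)$ written on a track between two end markers. Otherwise the run from $C(x)$ passes through all $C(x,\ell)$.*
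- (c) *Every infinite run passes through some $uC(x,\ell)v$ where $F(x)$ is undefined.*

**Proof.** The machine acts as a one-tape Turing machine between two end markers, which it never crosses. It has an input track, a simulation track and a clock track. In $C(x,\ell)$ there are $\ell$ cells, the first $x$ of them are marked on the input track, the other tracks are blank, and the head is at the left end in a distinguished state.

A round proceeds as follows. Copy the input to the simulation track and mark all clock cells but the last. As long as a clock cell is marked, unmark one and simulate one step of a Turing machine for $F$. Halt if that machine halts. When the clock is exhausted, add a cell at the right end. Then, in a final sweep from marker to marker, blank the simulation and clock tracks and check that the marked input cells form a proper initial segment. Enter the distinguished state.

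Each of these actions takes a bounded number of sweeps, and anything unexpected makes the run die. Thus (a) and (b) hold. Whatever the tape contains, each pass through the inner loop removes a clock mark. So an infinite run contains a complete final sweep, after which it is in some $uC(x,\ell)v$. By (b), $F(x)$ is undefined. $\square$

From now on, fix a recursive tree $T$. Say that $\sigma$ is $t$-DECIDED WITH VALUE $b$ if $\sigma b$ has an extension of length $|\sigma|+1+t$ in $T$ while $\sigma(1-b)$ has none. Let $f$ be a branch. If $f{\upharpoonright}n$ is $t$-decided, then its value is $f(n)$ and it remains decided for all larger $t$. If $f$ is isolated, then by König's Lemma almost every prefix of $f$ is $t$-decided for some $t$.

**Queries.** The QUERIES are the constants $0$ and $1$ and the triples $(n,t,\sigma)$ with $|\sigma|\le n$. We define recursive maps $h,g_0,g_1$ on queries.

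- If $x$ is a constant, let $h(x)=g_0(x)=g_1(x)=x$.
- If $x=(n,t,\sigma)$ and $|\sigma|<n$, let $h(x)=(|\sigma|,0,\lambda)$ and $g_b(x)=(n,t,\sigma b)$.
- If $x=(n,t,\sigma)$ and $|\sigma|=n$, let $h(x)=0$. Let both $g_0(x)$ and $g_1(x)$ be the value of $\sigma$ if $\sigma$ is $t$-decided, and let both be $(n,t+1,\lambda)$ otherwise.

A branch $f$ assigns a bit $\operatorname{val}(x)$ to each query. The value of a constant is the constant itself. For $x=(n,t,\sigma)$, put $\sigma'=\sigma f(|\sigma|)\cdots f(n-1)$. Then $\operatorname{val}(x)$ is the value of $\sigma'$ if $\sigma'$ is $t$-decided, and is $f(n)$ otherwise. The definitions give
$$\operatorname{val}(n,t,\lambda)=f(n),\qquad \operatorname{val}(x)=\operatorname{val}\bigl(g_{\operatorname{val}(h(x))}(x)\bigr).\tag{1}$$

**Work states.** Number the queries by a recursive bijection. If $x$ has number $i$, call $\bar x=1^i0$ a BLOCK. There is a machine without halting states, over an alphabet $\Delta$ of TAPE LETTERS, that has right states $q,a_0,a_1$ and the following properties.

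- (W1) The run from $q\bar x$ next visits $q$ in the configuration $q\,\overline{h(x)}\;\overline{g_0(x)}\;\overline{g_1(x)}$.
- (W2) The run from $a_b\bar x_0\bar x_1$ first visits $q$ in the configuration $q\bar x_b$.
- (W3) Every infinite run visits $q$. A run from $uqv$ returns to $q$ only if $v$ begins with a block. A run from $ua_bv$ reaches $q$ only if $v$ begins with two blocks.

Indeed, apply Lemma 5.1 to the total function that produces the three blocks in (W1). From $q$, the machine reads a block and replaces it by the corresponding initial configuration. Instead of halting, it sweeps from the right marker to the left one, puts the output on the right stack, discards the rest of the work area, and enters $q$. From $a_b$, it reads two blocks and deletes the unwanted one in a bounded number of sweeps. Property (W3) follows from Lemma 5.1(c).

**Control states.** Let $\Sigma$ consist of $\Delta$ and five CONTROL LETTERS $\nu,\tau,\kappa,\#_0,\#_1$. For each $a\in\Sigma$, add two TEST STATES, a left state $l_a$ and a right state $r_a$. Let $p_1,\dots,p_z$ list the work and test states. Add left states $c_0,\dots,c_z$ and right states $d_0,\dots,d_z$, the CONTROL STATES. Give all states $p$ distinct codes $\ulcorner p\urcorner\in\Delta^*$ of equal length. The new rules are
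$$
\begin{array}{lll}
\nu c_{i-1}\to c_i,&d_{i-1}\nu\to d_i&(1\le i\le z),\\
\tau c_i\to p_i,&d_i\tau\to p_i&(1\le i\le z),\\
\tau c_0\to d_0,&d_0\tau\to c_0,\\
r_aa\to c_0,&a\,l_a\to d_0&(a\in\Sigma),\\
\#_jp\to c_0\ulcorner p\urcorner,\qquad&p'\#_j\to\ulcorner p'\urcorner d_0\qquad&(j=0,1).
\end{array}
$$
In the last line, $p$ ranges over the left states and $p'$ over the right states that are not test states. These rules are symmetric under exchanging left and right. We will use four facts about them.

- Control letters are never written.
- A run in a control state dies when it reads a tape letter.
- A test state is entered only by reading $\tau$.
- Only a test state can read $\kappa$ without dying.

The machine depends on $T$ alone.

**Definition 5.2.** For a branch $f$ of $T$, let $M_f$ be the bimodule of this machine with the additional relations
$$R(x):\qquad q\bar x=a_{\operatorname{val}(x)}\qquad\text{for all queries }x.$$

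**Lemma 5.3.** *The terminal configurations form a basis of $M_f$.*

**Proof.** An $f$-RUN follows the rules, except that it jumps from any configuration $uq\bar xv$ directly to $ua_{\operatorname{val}(x)}v$.

We claim that all $f$-runs are finite. An infinite one would eventually read only tape letters. From then on it avoids the control states, and hence also the test states. By (W3), it visits $q$ infinitely often, jumps at each of these visits, and then proceeds as in (W2). So the configuration becomes shorter from each visit to the next, which is impossible.

Let $e(w)$ be the end of the $f$-run from $w$, and extend $e$ linearly. Then $w=e(w)$ in $M_f$, and $e$ fixes the terminal configurations. It remains to check that $e$ respects each defining relation in each context. This is clear except for an ordinary step from a configuration $uq\bar xv$. Put $b=\operatorname{val}(h(x))$. By (W1) and (W2), the $f$-run after such a step passes through
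$$uq\,\overline{h(x)}\;\overline{g_0(x)}\;\overline{g_1(x)}\,v,\qquad ua_b\,\overline{g_0(x)}\;\overline{g_1(x)}\,v,\qquad uq\,\overline{g_b(x)}\,v.$$
By (1), it then jumps to $ua_{\operatorname{val}(x)}v$, as required. $\square$

**Lemma 5.4.** *If $f$ is isolated on $T$, then the bimodule $M_f$ is finitely presented.*

**Proof.** Choose $n_0$ such that $f{\upharpoonright}n$ is $t$-decided for some $t$ whenever $n\ge n_0$. Impose only the rules, the relations $R(0)$ and $R(1)$, and the relations $R(n,0,\lambda)$ for $n<n_0$. By (W1), (W2) and (1), whenever $R(h(x))$ holds, the relations $R(x)$ and $R(g_{\operatorname{val}(h(x))}(x))$ are equivalent.

We derive all $R(n,t,\sigma)$ by induction on $n$. By the induction hypothesis and this equivalence, $R(n,t,\sigma)$ holds if $\sigma'$ is $t$-decided, and is equivalent to $R(n,t+1,\lambda)$ otherwise. So it suffices to derive $R(n,t,\lambda)$ for those $t$ for which $f{\upharpoonright}n$ is not $t$-decided. These $t$ form an initial segment of $\mathbb N$, and for each of them $R(n,t,\lambda)$ is equivalent to $R(n,t+1,\lambda)$. If the segment is finite, we are done. If it is infinite, then $n<n_0$ and $R(n,0,\lambda)$ has been imposed. $\square$

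Call $m\in M_f$ NEGLIGIBLE if $umv=0$ whenever both words $u$ and $v$ are sufficiently long. The negligible elements form a sub-bimodule. If $m$ is not negligible, then there are letters $a$ and $b$ such that neither $am$ nor $mb$ is negligible.

**Lemma 5.5.** *Every element of $M_f$ that is not negligible generates $M_f$ as a bimodule. The elements $c_0$ and $a_0+a_1$ are not negligible.*

**Proof.** The TERMS of an element are the basis elements that occur in it. We speak of left, right and test terms according to their states. By the first three lines of rules, each of $c_0$ and $d_0$ generates $M_f$. The following two claims hold together with their mirror images.

*Claim 1. A nonempty sum of distinct terms $c_0v_i$ generates $M_f$.*

Multiply on the right by $\kappa^j\nu$, where $j$ exceeds all $|v_i|$. Afterwards no right stack is a prefix of another one. If $p_i=r_a$, then left multiplication by $\tau\nu^i$ maps $c_0bv$ to $c_0v$ for $b=a$, and to $0$ for $b\ne a$. Apply these operations for the successive letters of one of the right stacks. The chosen term becomes $c_0$ and all other terms vanish.

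*Claim 2. Suppose that $m$ has a left term that is not a test term, and that for some $\#\in\{\#_0,\#_1\}$ no term of $m$ has state $l_\#$. Then $m$ generates $M_f$.*

Choose $n$ such that each term of $m$ contains fewer than $n-1$ letters $\tau$. For a term $w$, consider the $f$-run from $\#^nw\kappa^n$ and suppose that it does not die. It makes fewer than $n$ steps in test states. So it does not exhaust the right stack, and must end by exhausting the left one. For the same reason, it reads one of the added letters $\#$ outside a test state. From then on it stays in state $c_0$. Thus $\#^nm\kappa^n$ is a sum of terms of the form $c_0v$.

This sum is not zero. A left term $pv$ that is not a test term yields
$$c_0\ulcorner c_0\urcorner^{\,n-1}\ulcorner p\urcorner\, v\kappa^n.$$
These results are pairwise distinct and contain at least $n$ letters $\kappa$. The left test terms die at once. A right term reads one of the added letters $\kappa$ in its first step, so its result has fewer than $n$ of them. Hence Claim 1 applies.

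Now consider the sub-bimodule generated by an element that is not negligible. Among its elements that are not negligible, call those with the least number of terms MINIMAL. If $m$ is minimal, then $am$ is minimal for some letter $a$, and no term of $m$ dies in this multiplication. The same holds on the right. In particular, all left test terms of $m$ have the same state $l_a$, so one of the states $l_{\#_0}$ and $l_{\#_1}$ does not occur. By Claim 2 and its mirror image, we are done if some minimal element has a term that is not a test term.

Suppose that no minimal element has such a term. By symmetry, let a minimal element have a term $l_av$. Multiply on the left by a letter that preserves minimality. This letter must be $a$, and the term becomes the end of the $f$-run from $d_0v$. That end is again a test term, so a control letter of $v$ has been consumed. As long as the resulting term is a left term, we repeat this step. After finitely many steps we obtain a minimal element with a term $ur_b$, where $u$ was written by the machine and hence lies in $\Delta^*$.

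Now multiply on the right by a letter that preserves minimality. This letter must be $b$, and the term becomes $uc_0$. If $u$ is nonempty, the term dies. If $u$ is empty, it is a term that is not a test term. Both cases are contradictory, and the first assertion follows.

Finally, $\#_0^jc_0v\ne0$ for all $j$ and $v$, so $c_0$ is not negligible. By the mirror image of Claim 2, the element $a_0+a_1$ generates $M_f$. Therefore it is not negligible either. $\square$

## 6. Modules and simple groups

We keep the notation of Section 5. Let $L$ be the Leavitt algebra with generators $s_a,t_a$ for $a\in\Sigma$ and relations
$$t_as_b=\delta_{ab},\qquad\sum_as_at_a=1.$$
Put $D=L\otimes L$, and write $s'_a,t'_a$ for the generators of the second factor. We write $x_{ij}(r)$ both for elementary matrices and for the generators of Steinberg groups. We use the following published results.

- **(F1)** The algebra $L$ is central simple [1], so the finitely presented algebra $D$ is simple. For every regular supercoherent algebra $R$ there is an exact sequence
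$$K_n(R)\to K_n(R\otimes L)\to K_{n-1}(R)\xrightarrow{\,1-|\Sigma|\,}K_{n-1}(R)$$
[3, Theorem 7.6], and $L$ is regular supercoherent [4, Lemma 6.1]. Taking $R=\mathbb F_2$ gives $K_1(L)=K_2(L)=0$. Taking $R=L$ then gives $K_2(D)=0$.
- **(F2)** If $R$ is a finitely presented ring and $n\ge4$, then the Steinberg group $\mathrm{St}_n(R)$ is finitely presented [17, Theorem 3].
- **(F3)** Houghton's group $H$ consists of the permutations of three disjoint copies of $\mathbb N$ that are eventually a translation on each copy. It is finitely presented [7]. It contains all finitary permutations, and the pointwise stabilizer $H_J$ of a finite set $J$ is isomorphic to $H$.
- **(F4)** Let a group $\Gamma$ act faithfully and two-transitively on a countably infinite set $S$. Then the twisted Brin–Thompson group $SV_\Gamma$ is simple. For any distinct $s,s'\in S$, it is generated by two canonical copies $\iota_\varnothing(\Gamma)$ and $\iota_1^s(\Gamma)$ of $\Gamma$, together with the copy of the finitely generated group $2V$ on the coordinates $s,s'$ [6, Corollary 3.3 and Theorem 3.4]. If $\Gamma$ is finitely presented and its point stabilizers are finitely generated, then $SV_\Gamma$ is finitely presented [30, Theorem A].

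Map $A\otimes A^{\mathrm{op}}$ to $D$ by sending left and right multiplication by $a$ to $t_a$ and $t'_a$, respectively. Let
$$\widehat M_f=D\otimes_{A\otimes A^{\mathrm{op}}}M_f .$$

**Lemma 6.1.** *The left $D$-module $\widehat M_f$ is simple, and $c_0$ and $a_0+a_1$ are nonzero in it. If $f$ is isolated, then the annihilator $I_f$ of $c_0$ is a finitely generated left ideal.*

**Proof.** The relations $\sum s_at_a=1=\sum s'_at'_a$ show that negligible elements vanish in $\widehat M_f$. For the converse, consider the functions $\mu:\Sigma^*\times\Sigma^*\to M_f$, and identify two of them if they agree on all pairs of sufficiently long words. They form a $D$-module under
$$
\begin{aligned}
(t_a\mu)(u,v)&=\mu(ua,v),&(s_a\mu)(ub,v)&=\delta_{ab}\,\mu(u,v),\\
(t'_a\mu)(u,v)&=\mu(u,av),&(s'_a\mu)(u,bv)&=\delta_{ab}\,\mu(u,v).
\end{aligned}
$$
The bimodule map that sends $m$ to $(u,v)\mapsto umv$ factors through $\widehat M_f$. So only negligible elements vanish in $\widehat M_f$.

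Every element of $\widehat M_f$ can be written as $\sum s_us'_vm_{uv}$, where $m_{uv}\in M_f$ and the words $u,v$ have a common length. Multiplication by suitable products of the $t_a$ and $t'_a$ extracts each $m_{uv}$. Thus every nonzero submodule contains the image of an element that is not negligible, and Lemma 5.5 gives the first assertion.

If $f$ is isolated, then $\widehat M_f\cong D/I_f$ is finitely presented by Lemma 5.4. So $I_f$ is finitely generated. $\square$

The next lemma provides finite presentations of affine groups. A related presentation appears in [23], and the present form also serves in Section 7.

Let $R$ be an algebra and $\Omega$ a set with at least four elements. Write $R^{(\Omega)}$ for the finitely supported columns, with standard basis $e_i$. Let $\Lambda$ be generated by all elementary matrices and possibly some permutation matrices. A FRAME is a pair in the $\Lambda$-orbit of $(e_1,e_2)$.

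**Lemma 6.2.**

- (a) *Let $\beta$ map $\Lambda e_1$ into a group such that $\beta(v+w)=\beta(v)\beta(w)$ for all frames $(v,w)$. Then $\beta$ extends uniquely to a homomorphism on $R^{(\Omega)}$.*
- (b) *Let $\beta$ and $\beta'$ be homomorphisms from $R^{(\Omega)}$ to a group. If $\beta(v)$ commutes with $\beta'(w)$ for all frames $(v,w)$, then the images of $\beta$ and $\beta'$ commute.*

**Proof.** In characteristic two, transpositions are products of elementary matrices. So $(e_j+x,e_l+y)$ is a frame whenever $j\ne l$ and both $x$ and $y$ vanish at $j$ and $l$.

For (b), choose distinct $j,l\notin\{i,i'\}$ and write $e_ia=(e_j+e_ia)-e_j$ and $e_{i'}b=(e_l+e_{i'}b)-e_l$. Each of the first two vectors forms a frame with each of the last two.

For (a), let $U$ have generators $[v]$ for $v\in\Lambda e_1$ and relations $[v][w]=[v+w]$ for all frames. The group $\Lambda$ acts on $U$. We have to show that the natural map $U\to R^{(\Omega)}$ is an isomorphism. For $x,y,j,l$ as above,
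$$[e_j+x][e_l+y]=[e_j+e_l+x+y]=[e_l+y][e_j+x].\tag{2}$$
Put $\langle x\rangle=[e_j+x][e_j]^{-1}$, where $j$ is outside the support of $x$. By (2), this does not depend on $j$, and $\langle x\rangle\langle y\rangle=\langle x+y\rangle$ whenever two indices lie outside both supports. Hence $\sum e_ia_i\mapsto\prod\langle e_ia_i\rangle$ is a homomorphism, and it is a right inverse of the natural map.

Its image contains $[e_1]=\langle e_1\rangle$ and is invariant under permutation matrices. For $g=x_{pq}(c)$, a choice of $j\notin\{i,p,q\}$ gives
$$g\langle e_ia\rangle=\langle e_ia+\delta_{qi}\,e_pca\rangle,$$
which lies in the image as well. So the image is $\Lambda$-invariant and equals $U$. $\square$

For the rest of this section, let $\Omega$ be the set on which $H$ acts, with its elements named $1,2,\dots$. Let $E$ be the group generated by the elementary matrices over $D$ with indices in $\Omega$. Let $\Lambda=EH$, acting on $D^{(\Omega)}$.

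**Lemma 6.3.** *The groups $\Lambda$ and $D^{(\Omega)}\rtimes\Lambda$ are finitely presented.*

**Proof.** Let $J=\{1,\dots,5\}$. On the free product of $H$ and $\mathrm{St}_5(D)$, impose the following conditions.

- $H_J$ commutes with $\mathrm{St}_5(D)$.
- The permutations of $J$ act on $\mathrm{St}_5(D)$ by permuting indices.
- The transposition $(5\;6)$ commutes with the image of $\mathrm{St}_4(D)$.

By (F2) and (F3), the resulting group is finitely presented. In it, $x_{12}(a)$ commutes with $H_J$, with the permutations of $\{3,4,5\}$, and with $(5\;6)$. These generate $H_{\{1,2\}}$. So we may define $x_{ij}(a)=\pi x_{12}(a)\pi^{-1}$ for any $\pi\in H$ with $\pi(1)=i$ and $\pi(2)=j$. Each Steinberg relation among these elements is conjugate to one with indices in $J$. Therefore the group is $\mathrm{St}_\Omega(D)\rtimes H$, which equals $E\rtimes H$ because $K_2(D)=0$.

The kernel of $E\rtimes H\to\Lambda$ identifies the finitary permutations with their matrices. It is the normal closure of the identification for one transposition. So $\Lambda$ is finitely presented.

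Next we show that the stabilizer of $e_1$ is finitely generated. Each of its elements has the form $g\pi$, where $\pi\in H_{\{1\}}$ and $g\in E$ fixes $e_1$. Clear the first row of $g$ by matrices $x_{1j}(a)$. What remains is a finitary invertible matrix on $\Omega\setminus\{1\}$ with trivial class in $K_1(D)$. Since $\Omega\setminus\{1\}$ is infinite, it is a product of elementary matrices on this set. So the stabilizer is generated by $H_{\{1\}}$ and the $x_{ij}(a)$ with $j\ne1$. By the Steinberg relations and conjugation, it suffices to take $H_{\{1\}}$ together with $x_{12}(a)$ and $x_{23}(a)$, where $a$ is $1$ or a generator of $D$.

Now adjoin to $\Lambda$ a generator that commutes with this stabilizer. The result is finitely presented, and it is the semidirect product of the free group on $\Lambda e_1$ with $\Lambda$. The frames form a single orbit. By Lemma 6.2(a), one further relation yields $D^{(\Omega)}\rtimes\Lambda$. $\square$

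**Proof of Theorem 3.1.** Given a branch $f$, let $S=\widehat M_f^{(\Omega)}$, and let $\Gamma=S\rtimes\Lambda$ act on $S$ by affine maps. Since $D$ is simple, $\widehat M_f$ is a faithful module. So the action is faithful.

The stabilizer of $0$ is the finitely generated group $\Lambda$. Let $x\in S$ be nonzero and let $j$ be outside its support. As $\widehat M_f$ is simple, an elementary matrix puts $c_0$ into coordinate $j$, and further elementary matrices clear all other coordinates. Hence $\Lambda$ is transitive on the nonzero vectors, and $\Gamma$ is two-transitive. Put $G_f=SV_\Gamma$. By (F4), condition (a) holds.

We have
$$\Gamma=\bigl(D^{(\Omega)}\rtimes\Lambda\bigr)\big/I_f^{(\Omega)}.$$
Fix finite generating sets of $D^{(\Omega)}\rtimes\Lambda$ and of $2V$. With $s=0$ and $s'=e_1c_0$, fact (F4) provides a marking of $G_f$ whose description does not depend on $f$.

We show that the word problem is decidable uniformly in $f$. The relations of $M_f$ can be enumerated from $f$, and hence so can $I_f$. Since $I_f$ is a maximal left ideal, $r\notin I_f$ is equivalent to $1\in Dr+I_f$. So $I_f$ is decidable from $f$. Equality in the finitely presented simple algebra $D$ is decidable by the analogous argument with two-sided ideals. Thus $S$, $\Gamma$ and the action, including equality, are computable from $f$.

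An element of $SV_\Gamma$ is given by a finite table of triples $(B_i,\gamma_i,B'_i)$. Here the $B_i$ and the $B'_i$ are partitions of the Cantor cube into dyadic bricks, and $B_i$ is mapped to $B'_i$ with twist $\gamma_i\in\Gamma$ [6, Section 1]. A brick is specified by finitely many pairs of an element of $S$ and a binary string. Tables are multiplied by passing to a common refinement, which is effective in $S$ and $\Gamma$. A table represents the identity if and only if $\gamma_i=1$ and $B_i=B'_i$ for all $i$. So one oracle machine computes the word function of $G_f$ for all branches $f$.

For (b), let $x$ be the query $(n,0,\lambda)$. By the control rules, we can compute without reference to $f$ an element $y_n\in D$ with $y_nc_0=q\bar x+a_1$. By (1), this equals $a_{f(n)}+a_1$. By Lemma 6.1, it is zero exactly if $f(n)=1$. Find a word for the translation by $e_1y_n$ in $D^{(\Omega)}\rtimes\Lambda$, and let $w_n$ be the corresponding word in the generators of $\iota_\varnothing(\Gamma)$.

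For (c), let $f$ be isolated. The subgroup $I_f^{(\Omega)}$ is the normal closure of the vectors $e_1r$, where $r$ ranges over finitely many generators of $I_f$. So $\Gamma$ is finitely presented by Lemma 6.3, and $G_f$ is finitely presented by (F4).

Conversely, let $G_f$ be finitely presented. As it is simple, a finite prefix of its word function determines it among all marked groups. This prefix is computed from some $\sigma\preceq f$. All branches above $\sigma$ yield the same marked group, so by (b) they all equal $f$. $\square$

## 7. Learning residually finite groups

We turn to the second classical class with a uniformly solvable word problem. Of the last two sections, only Lemmas 5.1 and 6.2 are needed.

Let $A=\mathbb F_2\langle\Sigma\rangle$ for a finite alphabet $\Sigma$, and now let $\Lambda=\mathrm{GL}_5(A)$. The groups $\mathrm{GL}_n(A)$ are generated by elementary matrices [9], and $\Lambda$ is finitely presented [17,27]. Truncating $A$ at large degrees shows that $\Lambda$ is residually finite. For a bimodule $M$, put
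$$G(M)=\mathrm{Mat}_5(M)\rtimes(\Lambda\times\Lambda),\qquad\text{where }(g,g')\cdot m=gm\,g'^{-1}.$$

**Lemma 7.1.** *If the bimodule $M$ is finitely presented, then so is the group $G(M)$.*

**Proof.** A relation $m=0$ of $M$ corresponds to killing the matrix that has $m$ in its upper left corner and zeros elsewhere. So we may assume that $M$ is free on a finite set $Q$. Then $\mathrm{Mat}_5(M)$ is a direct sum of $|Q|$ copies of $A^5\otimes A^5$, where the first factor consists of columns and the second of rows.

Let $X$ and $X'$ be the $\Lambda$-orbits of the first standard column and row. The stabilizers are isomorphic to $A^4\rtimes\mathrm{GL}_4(A)$ and are finitely generated. Let $U$ have generators $y_p(v,w)$ for $p\in Q$, $v\in X$ and $w\in X'$, and relations
$$
\begin{gathered}
y_p(v+v',w)=y_p(v,w)\,y_p(v',w),\qquad y_p(v,w+w')=y_p(v,w)\,y_p(v,w'),\\
[\,y_p(v,w),\,y_{p'}(v',w')\,]=1.
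\end{gathered}
$$
Here $(v,v')$ and $(w,w')$ range over frames wherever they occur. The generators and the relations fall into finitely many orbits, so $U\rtimes(\Lambda\times\Lambda)$ is finitely presented.

By Lemma 6.2(a), each $y_p(\cdot,w)$ extends to a homomorphism on $A^5$. By Lemma 6.2(b), the third relation then holds for all $v,v'\in A^5$. Consequently both sides of the second relation are homomorphisms in $v$, and this relation also holds for all $v\in A^5$. Now apply both parts of Lemma 6.2 to the rows. We find that $U$ is abelian and that each $y_p$ extends to a biadditive map on $A^5\times A^5$. These maps provide an inverse of the natural map $U\to\mathrm{Mat}_5(M)$. $\square$

**Theorem 7.2.** *The class of finitely presented residually finite groups is in BC but not in EX.*

**Proof.** A BC-learner takes the words seen to be trivial so far as relators. It outputs McKinsey's algorithm for this presentation. On a word $w$, this algorithm searches both for a derivation of $w=1$ and for a finite quotient in which $w\ne1$. The guess is correct as soon as a set of defining relators has appeared.

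Assume for a contradiction that the class is in EX. Call $e$ ADMISSIBLE if $\varphi_e$ is $\{0,1\}$-valued and undefined at no more than one argument. In this case let $f_e$ be the total extension of $\varphi_e$ by the value $0$.

We first construct a learner that is given an admissible $e$ and EX-learns $f_e$. Apply Lemma 5.1 to $\varphi_e$, with the modification that the run dies when the simulated machine halts with output $0$. Let $M_e$ be the bimodule of this machine, with the additional relation $C(x)=0$ if $\varphi_e(x)$ is undefined. By Lemma 7.1, the group $G(M_e)$ is finitely presented.

Assign to each configuration the end of its run, or zero if the run is infinite. This assignment respects all relations in all contexts. By Lemma 5.1(b) and (c), each configuration equals its assigned value in $M_e$. So the terminal configurations form a basis of $M_e$.

By Lemma 5.1(a), the terminal configurations of length greater than $j$ span a sub-bimodule $M_{e,j}$ of finite index. The quotient $G(M_e/M_{e,j})$ contains $\Lambda\times\Lambda$ with finite index and is therefore residually finite. As the $M_{e,j}$ have trivial intersection, $G(M_e)$ is residually finite.

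The value of a configuration can be computed from $e$ and $f_e$. Follow its run until it ends or meets some $uC(x,\ell)v$ with $f_e(x)=0$, in which case the value is zero. Mark $G(M_e)$ by finitely many elementary matrices and by the matrices with a single state in the upper left corner. Then its word function is computable from $e$ and $f_e$. Conversely, $f_e(x)=0$ if and only if $C(x)=0$ in $M_e$, and given $e$ this is an instance of the word problem. As in Lemma 2.3, we obtain a total recursive $N$ such that $N(e,\cdot)$ EX-learns $f_e$ for all admissible $e$.

Finally, use the recursion theorem to define $\varphi_e$ in stages. A stage begins with $\varphi_e$ equal to a string $\sigma$. Let $p=|\sigma|$ and $j=N(e,\sigma)$. For $s=1,2,\dots$, set $\varphi_e(p+s)=0$ and proceed as follows.

- If $N(e,\sigma0^{s+1})\ne j$, set $\varphi_e(p)=0$ and end the stage.
- Otherwise, if $\varphi_j(p)$ converges within $s$ steps, give $\varphi_e(p)$ a different value in $\{0,1\}$ and end the stage.

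The index $e$ is admissible. If some stage does not end, then $f_e=\sigma0^\infty$, and the learner converges on $f_e$ to an index $j$ for which $\varphi_j(p)$ is undefined. If all stages end, then at each stage the learner changes its mind on $f_e$ or holds a wrong guess. In neither case is $f_e$ learned, a contradiction. $\square$

With McKinsey's algorithm in place of Kuznetsov's, the argument of Remark 4.2 shows that presentations of these groups cannot be identified in the limit either.

## References

[1] G. Abrams, P. Ara, M. Siles Molina, *Leavitt Path Algebras*, Lecture Notes in Mathematics, Vol. 2191, Springer, London, 2017.

[2] L. Adleman, M. Blum, Inductive inference and unsolvability, *J. Symbolic Logic* 56 (1991) 891–900.

[3] P. Ara, M. Brustenga, G. Cortiñas, K-theory of Leavitt path algebras, *Münster J. Math.* 2 (2009) 5–34.

[4] P. Ara, G. Cortiñas, Tensor products of Leavitt path algebras, *Proc. Amer. Math. Soc.* 141 (2013) 2629–2639.

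[5] J. Bārzdiņš, Two theorems on the limiting synthesis of functions, in: *Theory of Algorithms and Programs*, Vol. 1, Latvian State University, Riga, 1974, pp. 82–88 (in Russian).

[6] J. Belk, M.C.B. Zaremsky, Twisted Brin–Thompson groups, *Geom. Topol.* 26 (2022) 1189–1223.

[7] K.S. Brown, Finiteness properties of groups, *J. Pure Appl. Algebra* 44 (1987) 45–75.

[8] J. Case, C.H. Smith, Comparison of identification criteria for machine inductive inference, *Theoret. Comput. Sci.* 25 (1983) 193–220.

[9] P.M. Cohn, On the structure of the $\mathrm{GL}_2$ of a ring, *Publ. Math. IHÉS* 30 (1966) 5–53.

[10] Y. de Cornulier, L. Guyot, W. Pitsch, On the isolated points in the space of groups, *J. Algebra* 307 (2007) 254–277.

[11] M. Davis, A note on universal Turing machines, in: *Automata Studies*, Princeton University Press, 1956, pp. 167–175.

[12] R. Freivalds, E. Kinber, C.H. Smith, On the intrinsic complexity of learning, *Inform. and Comput.* 123 (1995) 64–71.

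[13] E.M. Gold, Language identification in the limit, *Inform. and Control* 10 (1967) 447–474.

[14] W. Hanf, The Boolean algebra of logic, *Bull. Amer. Math. Soc.* 81 (1975) 587–589.

[15] S. Jain, Robust behaviorally correct learning, *Inform. and Comput.* 153 (1999) 238–248.

[16] O. Kharlampovich, A. Myasnikov, M. Sapir, Algorithmically complex residually finite groups, *Bull. Math. Sci.* 7 (2017) 309–352.

[17] S. Krstić, J. McCool, Presenting $\mathrm{GL}_n(k\langle T\rangle)$, *J. Pure Appl. Algebra* 141 (1999) 175–183.

[18] M. Kummer, F. Stephan, On the structure of degrees of inferability, *J. Comput. System Sci.* 52 (1996) 214–238.

[19] A.V. Kuznetsov, Algorithms as operations in algebraic systems, *Uspekhi Mat. Nauk* 13 (3) (1958) 240–241 (in Russian).

[20] R.C. Lyndon, P.E. Schupp, *Combinatorial Group Theory*, Springer, Berlin, 1977.

[21] J.C.C. McKinsey, The decision problem for some classes of sentences without quantifiers, *J. Symbolic Logic* 8 (1943) 61–76.

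[22] W. Merkle, F. Stephan, Trees and learning, *J. Comput. System Sci.* 68 (2004) 134–156.

[23] OpenAI, Finite algebraic envelopes and the Boone–Higman conjecture, Preprint, github.com/openai/math, September 2026.

[24] P. Papasoglu, An algorithm detecting hyperbolic groups, in: *Geometric and Computational Perspectives on Infinite Groups*, DIMACS Series, Vol. 25, Amer. Math. Soc., 1996, pp. 193–200.

[25] K.M. Podnieks, Comparing various concepts of function prediction, Part I, in: *Theory of Algorithms and Programs*, Vol. 1, Latvian State University, Riga, 1974, pp. 68–81 (in Russian).

[26] E. Rauzy, Computable analysis on the space of marked groups, arXiv:2111.01179.

[27] J.R. Silvester, On the $K_2$ of a free associative algebra, *Proc. London Math. Soc.* 26 (1973) 35–56.

[28] R. Soare, *Recursively Enumerable Sets and Degrees*, Springer, Heidelberg, 1987.

[29] F. Stephan, Y. Ventsov, Learning algebraic structures from text, *Theoret. Comput. Sci.* 268 (2001) 221–273.

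[30] M.C.B. Zaremsky, Finite presentability of twisted Brin–Thompson groups, arXiv:2405.18354.
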